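# Calmness-preserving parametrizations for mathematical programs with disjunctive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda$ be a finite union of convex polyhedral cones. We call a parametrization of $\Lambda$ faithful if it creates no spurious local minimizers and preserves the calmness of all locally Lipschitz side constraints. We prove that $\Lambda$ has a faithful piecewise linear parametrization by a Euclidean space if and only if the manifold part of each of its tangent cones is connected and has a finite fundamental group. In this case the constraint can be replaced by a uniquely solvable linear complementarity problem, and stationarity and exact penalization carry over to the resulting implicit program. The condition remains necessary for piecewise smooth parametrizations, for Lipschitz semialgebraic ones, and for smooth complementarity models satisfying MPEC-MFCQ. Vanishing constraints violate it, whereas some sets that are not manifolds satisfy it. Whether it holds is undecidable for rational cones in $\mathbb R^6$.

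## 1. Introduction

The subject of this paper is the optimization problem

$$\min f(x)\quad\text{s.t.}\quad F(x)\in\Lambda, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz and $\Lambda\subseteq\mathbb R^m$ is a finite union of convex polyhedral cones. Near a feasible point, every disjunctive program [1] has this form. Mathematical programs with equilibrium constraints (MPECs) and with vanishing constraints (MPVCs) arise from products of the sets

$$C_{EC}:=\{(a,b)\mid a,b\ge0,\ ab=0\},\qquad C_{VC}:=\{(a,b)\mid b\ge0,\ ab\le0\}.$$

The set $C_{EC}$ is parametrized by $w\mapsto(w^+,w^-)$. This substitution removes the disjunction without distorting the problem, and it underlies the normal map [2].

No such device is known for $C_{VC}$. Hoheisel, Kanzow and Outrata [3] discuss two ways of writing an MPVC as an MPEC. The slack formulation from [4] gives up uniqueness of solutions. The other violates MPEC constraint qualifications and can obstruct the verification of calmness, on which the exact penalty theory of [3] rests. For this reason MPVCs are treated there as a class of their own. Separate theories have also been developed for cardinality and switching constraints [5,6].

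These observations concern particular reformulations. We ask whether another one could do better, and for which sets $\Lambda$. We consider substitutions $y=\varphi(w)$ for the constraint $y\in\Lambda$, with any number of new variables. Such a substitution is called *faithful* if, for all locally Lipschitz objectives and side constraints, it creates no spurious local minimizers and preserves calmness.

Our main result, Theorem 6.1, states that a faithful piecewise linear map of some $\mathbb R^N$ onto $\Lambda$ exists if and only if

> for every $y\in\Lambda$, the manifold points of the tangent cone $\mathcal T_\Lambda(y)$ form a connected set with a finite fundamental group.

The class of sets does not grow if one admits piecewise smooth maps, Lipschitz semialgebraic maps, or smooth complementarity systems satisfying MPEC-MFCQ. The criterion excludes vanishing constraints, and it also makes less expected distinctions. For instance, the constraint $0\le t\le\|a\|_\infty$ satisfies it for $a\in\mathbb R^3$ but not for $a\in\mathbb R^2$. It further implies that no algorithm can recognize the sets in question, and that the size of the smallest faithful reformulation has no computable bound.

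The closest work in optimization known to us is that of Levin, Kileel and Boumal [7]. They show that a given parametrization creates no spurious local minimizers exactly when it is open. Smooth liftings of complementarity constraints were introduced by Stein [8]. Faithful maps turn out to be a local version of the Lipschitz quotient maps of [9], and we use the standard device of differentiating such maps.

In topology, Smale [10] related proper open maps to subgroups of finite index in the fundamental group. Walsh [11] proved converse results for continuous maps from manifolds onto polyhedra. His maps need not be piecewise linear or Lipschitz, and his results place no condition on the singularities of the target. In our setting the singularities decide the question, and most of the work lies in removing them by open piecewise linear maps.

Section 2 collects the tools we need. Section 3 gives a metric description of faithfulness. Section 4 derives the topological obstruction, and Section 5 contains the construction showing that there is no other. The main theorem and its consequences follow in Section 6, and Section 7 offers some final remarks.

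**Notation.** We write $\|\cdot\|$ for the maximum norm, $d(x,A)$ for the associated distance, $I:=[-1,1]$ and $w^\pm:=\max\{\pm w,0\}$. A *polyhedron* is a finite union of closed convex polyhedra. A *cone* is always a nonempty finite union of convex polyhedral cones, and the *link* of a cone $K$ is $\{y\in K\mid\|y\|=1\}$. A multifunction is *polyhedral* if its graph is a polyhedron, and a continuous map with this property is *piecewise linear* (PL). A map $g:A\to B$ is *open* if it is open for the relative topologies of $A$ and $B$.

## 2. Preliminaries

Near any of its points $x$, a polyhedron $X$ coincides with $x+\mathcal T_X(x)$, where $\mathcal T_X(x)$ is the tangent cone.

**Definition 2.1.** A point of a semialgebraic set $X$ is a *manifold point* if it has a neighbourhood in $X$ that is semialgebraically homeomorphic to a cube $I^k$, $k\ge0$. The set of these points is $\operatorname{reg}X$, and $\operatorname{sing}X:=X\setminus\operatorname{reg}X$. We call $X$ a *manifold* if $\operatorname{sing}X=\emptyset$. Manifolds may thus have a boundary.

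**Definition 2.2.** A space is *almost simply connected* if it is nonempty, path connected, and has a finite fundamental group.

Suppose that a homotopy equivalence $A\to A'$ factors, up to homotopy, through an almost simply connected space. Then $A$ is almost simply connected as well.

We use the following classical facts.

* **(T1)** A point $x$ of a polyhedron $X$ is a manifold point if and only if the link of $\mathcal T_X(x)$ is empty, a PL sphere or a PL ball. This follows from the semialgebraic invariance of links [12] and the uniqueness of triangulations [13]. Consequently, $\operatorname{sing}X$ is a nowhere dense subpolyhedron, and $\operatorname{reg}(X\times\mathbb R^s)=(\operatorname{reg}X)\times\mathbb R^s$; see [14, Ch. 2].
* **(T2)** Let $Q$ be a compact PL manifold and let $u:Q\to[0,\infty)$ be PL. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the set $\{u\le\varepsilon\}$ is a manifold which deformation retracts onto $\{u=0\}$. Moreover, $\{0<u<\varepsilon_0\}$ is semialgebraically homeomorphic to $\{u=\varepsilon\}\times(0,\varepsilon_0)$, with $u$ as second coordinate [14, Ch. 3]. By (T1), $\{u=\varepsilon\}$ is a manifold.
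* **(T3)** A compact simply connected PL manifold of dimension at least six is obtained from a ball by attaching finitely many handles of index at least two [14, Ch. 6].
* **(T4)** If $Q$ is a compact contractible PL manifold, then $Q\times I^6$ is a PL ball. This is a consequence of the $h$-cobordism theorem [14, Ch. 6].
* **(T5)** A PL surjection between compact polyhedra whose fibres are contractible is a homotopy equivalence [15].

The next observation reduces metric estimates on a cone to estimates along segments.

**Lemma 2.3.** *For every cone $\Lambda$ there is $c>0$ such that any $a,b\in\Lambda$ are joined in $\Lambda$ by two segments of total length at most $c\|a-b\|$.*

**Proof.** Let $a$ and $b$ lie in the convex pieces $K_i$ and $K_j$, which meet at least in the origin. Hoffman's error bound [16] gives a point of $K_i\cap K_j$ whose distance from $a$ is at most a constant times $d(a,K_j)\le\|a-b\|$. Join $a$ and $b$ to this point. □

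Finally, consider a system

$$g(w)\le0,\qquad e(w)=0,\qquad 0\le G(w)\perp H(w)\ge0 \tag{2}$$

with $C^1$ data on an open subset of $\mathbb R^N$. Any of the three groups may be absent. The system satisfies *MPEC-MFCQ* at a solution $\bar w$ if two conditions hold. First, the gradients of those components of $e,G,H$ which vanish at $\bar w$ are linearly independent. Second, some vector $p$ orthogonal to these gradients satisfies $\nabla g_j(\bar w)^Tp<0$ for all active $j$.

## 3. Faithful models

A *model* of the cone $\Lambda$ is a pair $(W,\varphi)$, where $W\subseteq\mathbb R^N$ is locally closed and $\varphi:W\to\Lambda$ is locally Lipschitz. For locally Lipschitz $f$ and $h$ we compare the programs

$$\min f(x,y)\quad\text{s.t.}\quad h(x,y)=0,\quad y\in\Lambda, \tag{P}$$

$$\min f(x,\varphi(w))\quad\text{s.t.}\quad h(x,\varphi(w))=0,\quad w\in W. \tag{P$_\varphi$}$$

The variable $x$ may be absent. Problem (1) is the case $h(x,y)=F(x)-y$.

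Put $\Omega:=\mathbb R^n\times\Lambda$. The perturbation map of (P) is $M(p):=\{z\in\Omega\mid h(z)=p\}$. At a feasible point $\bar z$ it has the *Aubin property* if, for some $c>0$,

$$d(z,M(p))\le c\|h(z)-p\| \tag{3}$$

for all $z\in\Omega$ near $\bar z$ and all small $p$. It is *calm* if (3) holds for $p=0$; cf. [3, Prop. 3.4].

The *slope* of a function $q$ on a set $A$ at $z\in A$ is

$$\limsup_{A\ni z'\to z}\frac{(q(z)-q(z'))^+}{\|z-z'\|},$$

with the value zero at isolated points. We call $\bar z$ *B-stationary* if $f$ has slope zero on $M(0)$ at $\bar z$. We call it *M-stationary* with multiplier $\lambda$ if $0\in\partial(f+\lambda^Th+\delta_\Omega)(\bar z)$. Here $\partial$ is the limiting subdifferential and $\delta_\Omega$ is the indicator function.

The same definitions apply to (P$_\varphi$), whose perturbation map is denoted by $M_\varphi$. For (1) with smooth data they give the usual notions, and the Aubin property is equivalent to the generalized Mangasarian–Fromovitz condition used in [3].

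**Definition 3.1.** Let $(W,\varphi)$ be a model of $\Lambda$.

(a) The model is *faithful* if the following implications hold for all locally Lipschitz $f,h$ and all feasible points $(\bar x,\bar w)$ of (P$_\varphi$):

* if $(\bar x,\bar w)$ is a local minimizer of (P$_\varphi$), then $(\bar x,\varphi(\bar w))$ is a local minimizer of (P);
* if $M$ is calm at $(\bar x,\varphi(\bar w))$, then $M_\varphi$ is calm at $(\bar x,\bar w)$.

(b) The model is *metrically regular* if for each $\bar w\in W$ there is $\kappa>0$ such that

$$d(w,\varphi^{-1}(y))\le\kappa\|\varphi(w)-y\| \tag{4}$$

for all $w\in W$ near $\bar w$ and all $y\in\Lambda$ near $\varphi(\bar w)$.

Metrically regular models preserve much more than part (a) asks for. Below, $\partial^>$ is the outer subdifferential of [17]: it collects the limits of subgradients taken at nearby points with larger function value.

**Proposition 3.2.** *Let $(W,\varphi)$ be metrically regular and let $(\bar x,\bar w)$ be feasible for (P$_\varphi$). Each of the following holds for (P$_\varphi$) at $(\bar x,\bar w)$ if and only if it holds for (P) at $\bar z:=(\bar x,\varphi(\bar w))$:*

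(i) *local minimality;*

(ii) *local minimality for the penalty function $f+\alpha\|h\|$ on $\Omega$, for a given $\alpha$;*

(iii) *calmness, and likewise the Aubin property;*

(iv) *B-stationarity, and likewise M-stationarity with a given multiplier;*

(v) *the condition $0\notin\partial^>(\|h\|+\delta_\Omega)(\bar z)$.*

**Proof.** The map $\Phi(x,w):=(x,\varphi(w))$ into $\Omega$ is locally Lipschitz and satisfies the analogue of (4). In particular it is continuous and open, which gives (i) and (ii).

Let $v$ be near $(\bar x,\bar w)$ and let $A\subseteq\Omega$. If one of the numbers $d(v,\Phi^{-1}(A))$ and $d(\Phi(v),A)$ is small, then each is bounded by a constant times the other. The constant does not depend on $v$ or $A$. Taking $A=M(p)$ gives (iii).

For the same reason, the slope of $q$ on $A$ at $\Phi(v)$ and the slope of $q\circ\Phi$ on $\Phi^{-1}(A)$ at $v$ agree up to fixed factors. This settles B-stationarity.

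For locally Lipschitz $q$, one has $0\in\partial(q+\delta_\Omega)(\bar z)$ exactly when the slopes of $q$ on $\Omega$ tend to zero along some sequence $z^k\to\bar z$. The same is true of $\partial^>$ with the additional requirement $q(z^k)>q(\bar z)$; see [17,18]. Since $\Phi$ is open, such sequences can be lifted to sequences converging to $(\bar x,\bar w)$. The remaining assertions follow. □

**Theorem 3.3.** *A model is faithful if and only if it is metrically regular.*

**Proof.** One direction is contained in Proposition 3.2. Let $(W,\varphi)$ be faithful, fix $\bar w\in W$, and put $\bar y:=\varphi(\bar w)$.

*Step 1: $\varphi$ is open* (cf. [7]). Let $V$ be a compact neighbourhood of a point $w$ in $W$, and take $f:=-d(\cdot,\varphi(V))$ and $h:=0$. Then $w$ is a local minimizer of (P$_\varphi$), so $\varphi(w)$ is one of (P). This means that $\varphi(V)$ is a neighbourhood of $\varphi(w)$ in $\Lambda$.

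*Step 2: there are $\kappa,\delta>0$ such that (4) holds whenever*

$$\|w-\bar w\|\le\delta,\qquad \|y-\varphi(w)\|\le\delta\|\varphi(w)-\bar y\|.$$

Otherwise there are $w^k\to\bar w$ and $y^k\in\Lambda$ such that the numbers $e_k:=\|y^k-\varphi(w^k)\|$ and $\rho_k:=\|\varphi(w^k)-\bar y\|$ satisfy

$$0<ke_k\le\rho_k,\qquad d(w^k,\varphi^{-1}(y^k))>ke_k.$$

Pass to a subsequence with $k\ge8$ along which $\rho_k$ decreases by a factor of at least $8$ at each step. Let $A$ be the closed set consisting of $\bar y$ and the remaining $y^k$. For $h:=d(\cdot,A)$, the map $M$ is trivially calm at $\bar y$.

All points of $A$ other than $y^k$ have distance at least $\rho_k/2$ from $\varphi(w^k)$. If $\ell\ge1$ is a Lipschitz constant of $\varphi$ near $\bar w$, then for large $k$

$$d(w^k,\varphi^{-1}(A))\ge\min\Big\{ke_k,\frac{\rho_k}{2\ell}\Big\}\ge\frac{ke_k}{2\ell},\qquad h(\varphi(w^k))\le e_k.$$

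Hence $M_\varphi$ is not calm at $\bar w$, a contradiction.

*Step 3.* Let $[a,b]\subseteq\Lambda$ be a segment close to $\bar y$, and let $w$ be close to $\bar w$ with $\varphi(w)=a$. We claim that $d(w,\varphi^{-1}(b))\le\kappa\|a-b\|$.

If the segment avoids $\bar y$, subdivide it finely and apply Step 2 finitely many times. If it ends at $\bar y$, use infinitely many steps. The resulting points form a Cauchy sequence, which converges in the locally closed set $W$. If it starts at $\bar y$, Step 1 lets us first move $w$ by an arbitrarily small amount to a preimage of a later point of the segment. A segment passing through $\bar y$ is split there. This proves the claim, and Lemma 2.3 gives (4). □

For PL maps, openness is all that has to be checked.

**Lemma 3.4.** *Every open PL map $\varphi:\mathbb R^N\to\Lambda$ is surjective and metrically regular.*

**Proof.** Cover $\mathbb R^N$ by finitely many convex polyhedra $D_i$ on which $\varphi$ is affine. By Hoffman's bound there is $\kappa$ such that (4) holds for $w\in D_i$ and $y\in\varphi(D_i)$. By openness, every $y\in\Lambda$ sufficiently close to $\varphi(w)$ lies in $\varphi(D_i)$ for some $D_i$ containing $w$.

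Now let $[a,b]\subseteq\Lambda$ and $\varphi(w)=a$. Consider the set of $t\in[0,1]$ for which $a+t(b-a)$ has a preimage within distance $\kappa t\|b-a\|$ of $w$. It is closed and contains $0$. By the preceding paragraph, its maximum cannot be smaller than $1$. Lemma 2.3 completes the proof. □

Every component of a positively homogeneous PL map on $\mathbb R^N$ is a maximum of minima of linear functions [19]. It can therefore be evaluated by linear operations and successive positive parts, as in the abs-normal form [20]. Hence

$$\varphi(w)=Aw+Bz,\qquad\text{where}\quad 0\le z\perp Dw+Ez\ge0,\quad z\in\mathbb R^r, \tag{5}$$

and $E$ is lower triangular with unit diagonal. For such $\varphi$, problem (P$_\varphi$) is the implicit form [21] of an MPEC whose lower level is a uniquely solvable linear complementarity problem.

## 4. A topological obstruction

A *conic quotient* onto a cone $K$ is a semialgebraic, positively homogeneous Lipschitz map $\varphi:\mathbb R^N\to K$ which satisfies (4), with a single $\kappa$, for all $w\in\mathbb R^N$ and $y\in K$. Such a map is open and surjective.

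**Lemma 4.1.** *Let $(W,\varphi)$ be a metrically regular model of a cone $K$, where $W$ is open and $\varphi$ is piecewise $C^1$ or semialgebraic. Then, for each $w\in W$, the directional derivative $\varphi'(w;\cdot)$ is a conic quotient onto $\mathcal T_K(\varphi(w))$.*

**Proof.** The derivative exists and is semialgebraic. In the first case it is PL [19]. In the second case this follows from the monotonicity theorem and quantifier elimination [22].

The maps $\varphi_t(v):=(\varphi(w+tv)-\varphi(w))/t$ are uniformly Lipschitz, so they converge locally uniformly as $t\downarrow0$. The limit takes its values in the tangent cone. Given $v$ and $\eta\in\mathcal T_K(\varphi(w))$, we have $\varphi(w)+t\eta\in K$ for small $t$. By (4) there are $v_t$ with

$$\varphi_t(v_t)=\eta,\qquad \|v_t-v\|\le\kappa\|\varphi_t(v)-\eta\|.$$

Passing to a cluster point of $v_t$ proves the assertion. □

Differentiating at a suitable point lowers the dimension of the domain.

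**Lemma 4.2.** *Let $\varphi:\mathbb R^N\to K$ be a conic quotient and let $A\subseteq\mathbb R^N$ be a nonempty semialgebraic set of dimension $a$. Then there is $w\in A$ such that*

$$\mathcal T_K(\varphi(w))=V\oplus K',$$

*where $V$ is a subspace and the cone $K'\subseteq V^\perp$ admits a conic quotient from $\mathbb R^{N-a}$. If $\varphi$ is constant on $A$, then $V=\{0\}$.*

**Proof.** We apply the projection formula of [23] to the components of $\varphi$. It gives a finite partition of $\mathbb R^N$ into semialgebraic $C^1$ submanifolds $S$ with the following property: $\varphi|_S$ is $C^1$, and at each $w\in S$ every Clarke subgradient of a component of $\varphi$ agrees, on the tangent space of $S$, with the derivative of its restriction to $S$. The property survives refinement, so we may assume that $A$ is a union of strata.

Choose a stratum $S\subseteq A$ of dimension $a$ and a point $w\in S$. Let $U$ be the tangent space of $S$ at $w$, let $J$ be the derivative of $\varphi|_S$ at $w$, and put $\psi:=\varphi'(w;\cdot)$. Lebourg's mean value theorem and the upper semicontinuity of the Clarke subdifferential give

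$$\psi(v+u)=\psi(v)+Ju\qquad(v\in\mathbb R^N,\ u\in U).$$

By Lemma 4.1, $\psi$ is a conic quotient onto $T:=\mathcal T_K(\varphi(w))$. Hence $T$ is invariant under translation by $V:=JU$, and $T=V\oplus K'$ with $K':=T\cap V^\perp$.

Let $\pi$ be the orthogonal projection onto $V^\perp$. Then $\pi\circ\psi$ is a conic quotient onto $K'$ which is invariant under translation by $U$. Its restriction to $U^\perp$ is the required map. □

**Lemma 4.3.** *Let $\varphi:\mathbb R^N\to K$ be a conic quotient with $N$ as small as possible. Then $\varphi^{-1}(0)=\{0\}$. If $N\le2$, then $K$ is a manifold.*

**Proof.** If $\varphi^{-1}(0)$ contained a ray, Lemma 4.2 with $A=\varphi^{-1}(0)$ would contradict minimality.

If $N\le1$, then $K$ is the origin or the union of at most two rays. If $N=2$, then $w\mapsto\varphi(w)/\|\varphi(w)\|$ is an open semialgebraic map from the circle $\partial I^2$ onto the link of $K$. The link is therefore a connected graph. On either side of a given point of the circle, a sufficiently short arc is mapped into a single closed edge or vertex. By openness, no vertex has more than two edges. So the link is a point, an arc or a circle, and $K$ is a manifold. □

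The following argument goes back to Smale [10].

**Lemma 4.4.** *Let $g:U\to Y$ be a proper, open and continuous surjection between manifolds. If $U$ is simply connected, then $Y$ is almost simply connected.*

**Proof.** The space $Y$ is connected. Lift $g$ to a map $\tilde g$ into its universal cover. This lift is open and proper, so its image is open and closed, and $\tilde g$ is surjective. The fibre of the cover over a point $y$ thus equals $\tilde g(g^{-1}(y))$. It is compact and discrete, hence finite. □

**Theorem 4.5.** *If a cone $\Lambda$ admits a conic quotient, then $\operatorname{reg}\mathcal T_\Lambda(y)$ is almost simply connected for every $y\in\Lambda$.*

**Proof.** By Lemma 4.1, $K:=\mathcal T_\Lambda(y)$ admits a conic quotient $\varphi:\mathbb R^N\to K$. Take $N$ minimal. Then $\varphi$ is proper, by Lemma 4.3 and homogeneity.

The closed semialgebraic set $A:=\varphi^{-1}(\operatorname{sing}K)$ is empty or has codimension at least three. Otherwise Lemmas 4.2 and 4.3 would give $w\in A$ such that $\mathcal T_K(\varphi(w))$ is a manifold, although $\varphi(w)\in\operatorname{sing}K$.

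By general position, $\mathbb R^N\setminus A$ is simply connected. Now apply Lemma 4.4 to $\varphi:\mathbb R^N\setminus A\to\operatorname{reg}K$. □

## 5. Constructing open piecewise linear maps

We prove the converse in two stages. First we show that an almost simply connected compact PL manifold is an open PL image of a ball. Then we use these balls to remove singularities.

In this section multifunctions have nonempty compact values, and continuity refers to the Hausdorff distance. The graph of a continuous multifunction projects openly onto its domain. Conversely, the inverse of a continuous open surjection between compact sets is a continuous multifunction.

The first lemma is the place where handles of index one have to be excluded.

**Lemma 5.1.** *Let $j\ge2$ and $S:=\partial I^j$. There is a continuous polyhedral multifunction $R:I^j\rightrightarrows S$ such that $R(a)=\{a\}$ for $a\in S$ and $\{x\mid b\in R(x)\}$ is contractible for every $b\in S$.*

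**Proof.** For $a\in S$ and $t\in[0,1]$ put

$$E_t(a):=\{b\in S\mid\|b-a\|_1\le t\}.$$

The graph of $(a,t)\mapsto E_t(a)$ is a compact polyhedron. To prove lower semicontinuity, let $b\in E_t(a)$. The case $b=a$ is clear. If $b\ne a$, it suffices to find points of $S$ arbitrarily near $b$ that are strictly closer to $a$ in the norm $\|\cdot\|_1$.

Choose $i,k$ with $|a_i|=|b_k|=1$. If $b_l\ne a_l$ for some $l\ne k$, move $b_l$ towards $a_l$. Otherwise $a$ and $b$ differ only in coordinate $k$. Then $i\ne k$, because $t<2$. Hence $|b_i|=1$, and we may move $b_k$ towards $a_k$.

Since $S$ is compact and connected, there is $\nu$ such that the $\nu$-fold composition $E_t^\nu$ satisfies $E_1^\nu(a)=S$ for all $a$. This composition is continuous and polyhedral in $(a,t)$. It increases with $t$, and $E_0^\nu(a)=\{a\}$.

Let $c$ be a PL homeomorphism of $S\times[0,1]$ onto $I^j\setminus\operatorname{int}(\tfrac12I^j)$ with $c(a,0)=a$. Put $R(c(a,t)):=E_t^\nu(a)$, and $R:=S$ on $\tfrac12I^j$. Increasing $t$ deforms $\{x\mid b\in R(x)\}$ within itself onto the cube $\tfrac12I^j$. □

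**Proposition 5.2.** *Every almost simply connected compact PL manifold $Q$ is the image of a compact contractible polyhedron under an open PL map.*

**Proof.** Let $\mathcal C$ be the class of compact polyhedra which are such images. It contains all PL balls and is closed under open PL surjections. It also has the following property:

> (∗) If $\rho:Y\to X$ is a PL surjection between compact polyhedra with contractible fibres, and $X\in\mathcal C$, then $Y\in\mathcal C$.

Indeed, let $g:Z\to X$ be an open PL surjection with $Z$ compact and contractible, and put $Z':=\{(z,y)\mid g(z)=\rho(y)\}$. The projection $Z'\to Z$ has contractible fibres, so $Z'$ is contractible by (T5). The projection $Z'\to Y$ is open and surjective because $g$ is.

Next let $X\in\mathcal C$, and let $X'$ be obtained from $X$ by attaching a handle $I^j\times I^k$ along $\partial I^j\times I^k$, where $j\ge2$. Define a multifunction $X'\rightrightarrows X$ by

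$$x\mapsto\{x\}\ \text{ on }X,\qquad (x,v)\mapsto R(x)\times\{v\}\ \text{ on the handle}.$$

By Lemma 5.1 it is well defined, continuous and polyhedral. Its graph $Y$ projects onto $X$ with contractible fibres, so $Y\in\mathcal C$ by (∗). The graph also projects openly onto $X'$, so $X'\in\mathcal C$.

The universal cover $\tilde Q$ of $Q$ is a compact PL manifold. By (T3) and induction over the handles, $\tilde Q\times I^6\in\mathcal C$. The natural map $\tilde Q\times I^6\to Q$ is an open PL surjection, so $Q\in\mathcal C$. □

We now thicken the contractible polyhedron to a ball.

**Corollary 5.3.** *For $Q$ as in Proposition 5.2, there are a cube $B=I^k$ and a PL function $u:Q\times B\to[0,2]$ such that*

(i) *the multifunction $(z,\theta)\mapsto\{w\in B\mid u(z,w)\le\theta\}$ is continuous on $Q\times[0,\infty)$;*

(ii) *the set $\{u\le\varepsilon\}$ is a PL ball for all small $\varepsilon>0$.*

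*In particular, $Q$ is the image of a PL ball under an open PL map.*

**Proof.** Let $g:Z\to Q$ be given by Proposition 5.2, with $Z\subseteq B=I^k$ after scaling. Put $u(z,w):=d(w,g^{-1}(z))$. This function is continuous and has a polyhedral epigraph, so it is PL.

The set in (i) is the image of $g^{-1}(z)+\theta B$ under the componentwise projection onto $B$. This proves (i). The zero set of $u$ is a copy of $Z$. By (T2), $\{u\le\varepsilon\}$ is a compact contractible manifold for small $\varepsilon$.

Replace $B$ by $B\times I^6$, with $u$ independent of the new variables. Then (ii) follows from (T4). Finally, the projection $\{u\le\varepsilon\}\to Q$ is open and surjective by (i). □

The next definition records what has to be maintained while singularities are removed.

**Definition 5.4.** A pair $(X,\Sigma)$ of compact polyhedra, with $\Sigma$ nowhere dense in $X$, is *admissible* if

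(A1) $X\setminus\Sigma$ is an almost simply connected manifold;

(A2) $\mathcal T_X(x)\setminus\mathcal T_\Sigma(x)$ is almost simply connected for every $x\in\Sigma$.

The set in (A2) is homeomorphic to $U\setminus\Sigma$ for small conical open neighbourhoods $U$ of $x$ in $X$. Admissibility is invariant under PL homeomorphisms.

**Proposition 5.5.** *Let $(X,\Sigma)$ be admissible with $\Sigma\ne\emptyset$. Then there are an admissible pair $(Y,\Sigma')$ with $\dim\Sigma'<\dim\Sigma$ and an open PL surjection $Y\to X$. Here $\dim\emptyset=-1$.*

**Proof.** *Step 1: coordinates.* Triangulate $X$ so that $\Sigma$ is a full subcomplex, that is, it contains every simplex whose vertices it contains. Identify the points of $X$ with their vectors of barycentric coordinates.

Let $s:=\dim\Sigma$, and let $\Sigma'$ be the $(s-1)$-skeleton of $\Sigma$. Let $t(x)$ be the sum of the coordinates of $x$ at the vertices outside $\Sigma$. By fullness, $\Sigma=\{t=0\}$.

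For an $s$-simplex $\sigma$ of $\Sigma$, denote its relative interior by $\sigma^\circ$ and its simplicial link in $X$ by $L_\sigma$. Let $r_\sigma(x)$ be the smallest coordinate of $x$ at a vertex of $\sigma$, and put $O_\sigma:=\{r_\sigma>0\}$. Since $\Sigma$ is full and has dimension $s$, no vertex of $L_\sigma$ belongs to $\Sigma$. Hence the open sets $O_\sigma$ are pairwise disjoint, and $O_\sigma\cap\Sigma=\sigma^\circ$.

Each $x\in O_\sigma\setminus\Sigma$ has a unique representation

$$x=(1-t)y+tz,\qquad y\in\sigma^\circ,\quad z\in L_\sigma,\quad t=t(x)\in(0,1).$$

Put

$$\tau:=\frac{t(x)}{r_\sigma(x)}=\frac{t}{(1-t)\,r_\sigma(y)}.$$

Then $x\mapsto(y,z,\tau)$ is a semialgebraic homeomorphism of $O_\sigma\setminus\Sigma$ onto $\sigma^\circ\times L_\sigma\times(0,\infty)$. By (A1) and (T1), $L_\sigma$ is a compact manifold. By (A2) at a point of $\sigma^\circ$, it is almost simply connected.

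Let $u_\sigma:L_\sigma\times B\to[0,2]$ be given by Corollary 5.3. After adding dummy variables, the cube $B$ is the same for all $\sigma$. Fix $\varepsilon\in(0,1)$ so small that (T2) and Corollary 5.3(ii) apply to every $u_\sigma$.

*Step 2: the set $Y$.* Put $\theta(\tau):=\max\{\varepsilon,3-1/\tau\}$. This function is nondecreasing, equals $\varepsilon$ for $\tau\le1/3$, and is at least $2$ for $\tau\ge1$. For $x\in X\setminus\Sigma$ define

$$\Gamma(x):=\begin{cases}\{w\in B\mid u_\sigma(z,w)\le\theta(\tau)\}&\text{if }x\in O_\sigma\text{ for some }\sigma,\\ B&\text{otherwise.}\end{cases}$$

By Corollary 5.3(i), $\Gamma$ is continuous on each $O_\sigma\setminus\Sigma$. It equals $B$ outside the sets

$$N_\sigma:=\{x\in X\setminus\Sigma\mid t(x)\le r_\sigma(x)\}\subseteq O_\sigma,$$

which are closed in $X\setminus\Sigma$. So $\Gamma$ is continuous on $X\setminus\Sigma$.

It follows that $x\mapsto t(x)\Gamma(x)$, extended by $\{0\}$ on $\Sigma$, is continuous on $X$. Let $Y$ be its graph. Then $Y$ is compact, and the projection $Y\to X$ is open and surjective. We identify $\Sigma$ and $\Sigma'$ with their preimages in $Y$, which are nowhere dense by openness. Rescaling identifies $Y\setminus\Sigma$ semialgebraically with $\operatorname{gph}\Gamma$.

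A pair $(x,\omega)$ with $x\in X$ belongs to $Y$ exactly when $\|\omega\|\le t(x)$ and, in case $x\in O_\sigma\setminus\Sigma$,

$$t\,u_\sigma(z,\omega/t)\le\max\{\varepsilon t,\ 3t-r_\sigma(x)\}.$$

Both $t$ and $tz$ depend linearly on $x$. The left-hand side is the homogenization of a PL function, so it is piecewise linear in $(x,\omega)$. Thus $Y$ is described by a Boolean combination of linear inequalities. Being compact, it is a polyhedron.

*Step 3: $Y\setminus\Sigma'$ is a manifold.* Outside the sets $N_\sigma$, the graph of $\Gamma$ is locally a product of two manifolds. Over $O_\sigma\setminus\Sigma$ it is the product of $\sigma^\circ$ with

$$\{(q,\tau)\in(L_\sigma\times B)\times(0,\infty)\mid u_\sigma(q)\le\theta(\tau)\}.$$

There are three cases for a point $(q,\tau)$ of this set.

* If $u_\sigma(q)<\theta(\tau)$, the constraint is locally inactive.
* If $u_\sigma(q)=\theta(\tau)>\varepsilon$, the set is locally the epigraph $\tau\ge1/(3-u_\sigma(q))$ of a continuous semialgebraic function on a manifold.
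* If $u_\sigma(q)=\theta(\tau)=\varepsilon$, then by (T2) the set is locally the product of the manifold $\{u_\sigma=\varepsilon\}$ with the planar region $\{(c,\tau)\mid c\le\theta(\tau)\}$.

In each case we have a manifold point.

It remains to consider the points of $\sigma^\circ$, where we put $\tau=0$. The part of $Y$ over $\{x\in O_\sigma\mid\tau<1/3\}$ is semialgebraically homeomorphic to the product of $\sigma^\circ$ with the open cone over $\{u_\sigma\le\varepsilon\}$. Here $\tau$ is the radial coordinate, and $\sigma^\circ$ corresponds to the apex. Since $\{u_\sigma\le\varepsilon\}$ is a ball, this product is a manifold with $\sigma^\circ$ in its boundary.

Deleting boundary points does not change the homotopy type of a manifold. We therefore also obtain, for every open $V\subseteq Y$, that

$$V\setminus\Sigma\hookrightarrow V\setminus\Sigma'\quad\text{is a homotopy equivalence.} \tag{6}$$

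*Step 4: admissibility.* Define a homotopy of $(X\setminus\Sigma)\times B$ as follows. Over $O_\sigma\setminus\Sigma$, keep $y,z,w$ fixed and move $\tau$ linearly to $\max\{\tau,1\}$. Leave all other points fixed. This is continuous, since only points over the closed sets $N_\sigma$ move.

The homotopy preserves $\operatorname{gph}\Gamma$, because $\theta$ is nondecreasing. Its final map $\Pi$ takes all values in $\operatorname{gph}\Gamma$, because $u_\sigma\le2$. Hence $Y\setminus\Sigma$ is homotopy equivalent to $(X\setminus\Sigma)\times B$. Together with (6), this proves (A1) for $(Y,\Sigma')$.

Now let $\bar x\in\Sigma'$. We estimate how far a point $x\in N_\sigma$ moves. From $t\le r_\sigma(x)\le1-t$ we get $t\le1/2$, and so $r_\sigma(y)\le2r_\sigma(x)$. During the homotopy $\tau\le1$, so $t$ stays in $[0,r_\sigma(y)]$. As $\|y-z\|\le1$ and $r_\sigma(\bar x)=0$, the displacement is at most

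$$2r_\sigma(x)\le2\|x-\bar x\|. \tag{7}$$

Let $U_\delta:=\{x\in X\mid\|x-\bar x\|<\delta\}$, and let $V_\delta$ be its preimage in $Y$. Since $\|\omega\|\le t(x)$ on $Y$ and $t(\bar x)=0$, the sets $V_\delta$ are conical neighbourhoods of $(\bar x,0)$ for small $\delta$. Thus the inclusion $V_\delta\setminus\Sigma\hookrightarrow V_{3\delta}\setminus\Sigma$ is a homotopy equivalence. By (7) it is homotopic to the composition

$$V_\delta\setminus\Sigma\hookrightarrow(U_\delta\setminus\Sigma)\times B\xrightarrow{\ \Pi\ }V_{3\delta}\setminus\Sigma.$$

The middle space is almost simply connected by (A2) for $(X,\Sigma)$. So $V_\delta\setminus\Sigma$ is almost simply connected, and by (6) the same holds for $V_\delta\setminus\Sigma'$. This is (A2) for $(Y,\Sigma')$. □

**Theorem 5.6.** *If $(X,\Sigma)$ is admissible, then $X$ is the image of a cube under an open PL map.*

**Proof.** Apply Proposition 5.5 until the second member of the pair is empty. This gives an open PL surjection onto $X$ from an almost simply connected compact manifold. Then apply Corollary 5.3. □

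## 6. The characterization and its consequences

**Theorem 6.1.** *For a finite union $\Lambda$ of convex polyhedral cones, the following statements are equivalent.*

(a) *For every $y\in\Lambda$, the set $\operatorname{reg}\mathcal T_\Lambda(y)$ is connected and has a finite fundamental group.*

(b) *There is a faithful model $(\mathbb R^N,\varphi)$ in which $\varphi$ maps onto $\Lambda$ and has the form (5).*

(c) *There is a faithful model $(W,\varphi)$ in which $\varphi$ is piecewise $C^1$ and $W$ is the solution set of a system (2) satisfying MPEC-MFCQ at some $\bar w$ with $\varphi(\bar w)=0$.*

(d) *There is a faithful model $(W,\varphi)$ in which $W$ is open, $\varphi$ is semialgebraic, and $0\in\varphi(W)$.*

**Proof.** (a) ⇒ (b). We may assume that $\Lambda\ne\{0\}$. Let $L$ be the link of $\Lambda$. We first find an open PL surjection $g:\partial I^N\to L$ for some $N$. Every PL ball is such an image, by the folding map $w_1\mapsto|w_1|$. If $0\in\operatorname{reg}\Lambda$, then $L$ is a PL sphere or ball, so $g$ exists.

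Suppose that $0\in\operatorname{sing}\Lambda$. The set $\Lambda\setminus\{0\}$ is semialgebraically homeomorphic to $L\times(0,\infty)$. By (T1), $\operatorname{reg}\Lambda$ corresponds to $(\operatorname{reg}L)\times(0,\infty)$. Hence (a) at the origin gives (A1) for $(L,\operatorname{sing}L)$, and (a) at the points of $L$ gives (A2). Theorem 5.6 now provides $g$.

Define $\varphi(tw):=t\,g(w)$ for $t\ge0$ and $w\in\partial I^N$. This map is linear on the cone over every simplex on which $g$ is affine, so it has the form (5). It is open away from the origin because $g$ is open. It is open at the origin because it is surjective and preserves the norm. By Lemma 3.4 and Theorem 3.3 it is faithful.

(b) ⇒ (c) and (b) ⇒ (d) hold with $W=\mathbb R^N$.

(d) ⇒ (a). By Theorem 3.3 the model is metrically regular. Lemma 4.1, applied at a preimage of the origin, gives a conic quotient onto $\Lambda$. Then (a) follows from Theorem 4.5.

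(c) ⇒ (a). The same argument applies once $W$ has been replaced by an open set. Use the functions with independent gradients from MPEC-MFCQ as part of a $C^1$ coordinate system centred at $\bar w$. The coordinates belonging to equations, or to pairs with only one active member, vanish on $W$ near $\bar w$.

If some $g_j$ is active, choose the remaining coordinates so that the last coordinate direction at $\bar w$ is the vector $p$ from MPEC-MFCQ. Call the last coordinate $s$. By the implicit function theorem, the active inequalities amount to $s\ge\gamma$, where $\gamma$ is a maximum of finitely many $C^1$ functions of the other coordinates.

Substitute $(\xi_i^+,\xi_i^-)$ for each biactive pair, and $\gamma+|\eta|$ for $s$. This defines a piecewise $C^1$ map $\chi$ from an open set onto a neighbourhood of $\bar w$ in $W$. It is a bi-Lipschitz homeomorphism, preceded by the fold $\eta\mapsto|\eta|$ if an inequality is active. Hence $\varphi\circ\chi$ is piecewise $C^1$ and metrically regular, and Lemma 4.1 applies to it. □

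Condition (a) holds whenever $\Lambda$ is a manifold. This covers complementarity constraints. It also covers constraints of the type "at least $k$ of $m$ inequalities hold", whose feasible cones are epigraphs of PL functions. The following classes lie on the other side.

**Corollary 6.2.** *None of the following cones has a model as in Theorem 6.1(b), (c) or (d):*

(i) *the cone $C_{VC}^{\,l}$ of $l\ge1$ vanishing constraints;*

(ii) *the switching cone $\{(a,b)\mid ab=0\}$;*

(iii) *the set of vectors in $\mathbb R^m$ with at most $s$ nonzero entries, where $1\le s<m$.*

**Proof.** The origin is a singular point of $C_{VC}$ and disconnects it. The cone in (i) has $C_{VC}\times\mathbb R^{2l-2}$ among its tangent cones, and the manifold part of this product is disconnected.

In (iii), the tangent cone at a vector with $s-1$ nonzero entries is the product of $\mathbb R^{s-1}$ with a union of at least two lines. Its manifold part is again disconnected. Case (ii) is (iii) with $m=2$ and $s=1$. □

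Thus a smooth MPEC model of a vanishing constraint that satisfies MPEC-MFCQ at a point over the origin must, for some program, create a spurious local minimizer or destroy calmness. The next example shows the role of the fundamental group.

**Example 6.3.** Consider

$$\Lambda_p:=\{(a,t)\in\mathbb R^p\times\mathbb R\mid0\le t\le\|a\|\},\qquad \Lambda_{p,q}:=\{(a,b)\in\mathbb R^p\times\mathbb R^q\mid\|a\|=\|b\|\}.$$

Their links are $\partial I^p\times[0,1]$ and $\partial I^p\times\partial I^q$. In both cases the origin is the only singular point. By Theorem 6.1, $\Lambda_p$ has a faithful model of the form (5) if and only if $p\ge3$. The cone $\Lambda_{p,q}$ has one if and only if $p,q\ge3$.

The calmness requirement cannot be omitted in (d). Let $\gamma:\mathbb R\to\partial I^2$ be the $8$-periodic parametrization by arc length. On $(-1,1)^2\times\mathbb R^3$ define $\varphi(s,0):=0$ and

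$$\varphi(s,v):=\|v\|\Big(\gamma\big(s_1+4v_1/\|v\|\big),\ \gamma\big(s_2+4v_2/\|v\|\big)\Big)\qquad(v\ne0).$$

This is a locally Lipschitz semialgebraic map onto $\Lambda_{2,2}$. It is open at points with $v\ne0$, as one sees by varying $s$ and scaling $v$. It is open at points with $v=0$, since each $\varphi(s,\cdot)$ is surjective and preserves the norm. So it creates no spurious local minimizers. By Theorem 6.1, it must destroy the calmness of some side constraint.

There is also a global statement for bounded sets.

**Corollary 6.4.** *A compact polyhedron $X$ is the image of a cube under an open PL map if and only if $\operatorname{reg}X$ and all the sets $\operatorname{reg}\mathcal T_X(x)$, $x\in X$, are almost simply connected.*

**Proof.** Sufficiency is Theorem 5.6 with $\Sigma=\operatorname{sing}X$.

Conversely, let $g:I^N\to X$ be an open PL surjection, and let $\Lambda$ be the cone generated by $X\times\{1\}$. Homogenizing $g$ and composing with $(w,\eta)\mapsto(w,\|w\|+|\eta|)$ gives an open PL map $\mathbb R^{N+1}\to\Lambda$. So $\Lambda$ satisfies Theorem 6.1(a). At the points $(x,1)$, this gives the condition on $\mathcal T_X(x)$. At the origin it gives the condition on $\operatorname{reg}X$, unless the origin is a manifold point. In that case $X$ is a manifold, and Lemma 4.4 applies to $g$. □

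Finally, condition (a) cannot be replaced by any test that an algorithm could carry out.

**Theorem 6.5.** *Consider cones $\Lambda\subseteq\mathbb R^6$ given as finite unions of convex polyhedral cones with rational generators.*

(i) *No algorithm decides whether $\Lambda$ satisfies the equivalent statements of Theorem 6.1.*

(ii) *Among the cones that do, the least value of $N+r$ in a faithful model (5) is not bounded by any computable function of the encoding length of $\Lambda$.*

**Proof.** From a finite presentation of a group $\mathcal G$ one can compute a finite connected simplicial complex of dimension at most two with fundamental group $\mathcal G$. Embed it in $\mathbb R^5$ by placing its vertices at rational points of the moment curve. Triangulate a large cube compatibly with it, and let $Q$ be its second derived neighbourhood. Then $Q$ is a compact connected $5$-manifold with rational vertices and fundamental group $\mathcal G$.

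Let $\Lambda$ be the cone generated by $Q\times\{1\}$. All its nonzero points are manifold points. If the origin is one too, then $Q$ is a ball and $\mathcal G$ is trivial. Otherwise $\operatorname{reg}\Lambda$ is homotopy equivalent to $Q$. In either case, (a) holds if and only if $\mathcal G$ is finite. Finiteness of a finitely presented group is undecidable by the Adian–Rabin theorem [24]. This proves (i).

By Theorem 3.3 and Lemma 3.4, a map (5) is a faithful model of $\Lambda$ exactly when it maps $\mathbb R^N$ openly onto $\Lambda$. For fixed $N$ and $r$, the existence of real matrices $A,B,D,E$ with this property is a first-order sentence over the reals with rational coefficients. It is therefore decidable by Tarski's theorem. A computable bound on $N+r$ would thus contradict (i). □

## 7. Final remarks

We have determined which disjunctive cones can be replaced by a uniquely solvable linear complementarity problem without creating local minimizers or losing calmness. Whenever this is possible, Proposition 3.2 shows that B- and M-stationarity, the Aubin property, local exact penalty parameters and the outer subdifferential criterion are preserved as well. For vanishing constraints it is impossible, which supports their separate treatment in [3].

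The preserved properties refer to the implicit program (P$_\varphi$). We do not claim that MPEC-MFCQ holds after (5) has been written out with explicit complementarity constraints. Uniqueness of solutions is generally lost, since an injective faithful map of $\mathbb R^N$ onto $\Lambda$ would make $\Lambda$ a manifold.

Two questions remain open. Our necessity proof uses piecewise smoothness or semialgebraicity, and it does not cover arbitrary Lipschitz maps. Also, Theorem 6.5 excludes general bounds on the size of a faithful model, but small explicit models may exist for particular families such as those in Example 6.3.
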